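\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{fact}[proposition]{Fact}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\Delta}
\newcommand{\LNB}{L^{NB}}

\title{How Slowly Paid Reviews Arrive:\\ Exact Learning Rates under Costly Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous-time model of Zhang, Cheng and Weng, a monopolist pays bonuses for costly reviews, but pays nothing when the public belief is high. We ask how far learning can be improved by a benevolent designer or a better review technology. We keep two states, discounting, and a cost density that is positive at zero. We fix the period length and allow any informative review technology. The optimal bonus is then positive at every belief short of certainty that favors the risky product. Suppose the prior favors that product and a review carries finite expected evidence in the good state. We find the exact growth rate of the number of reviews of a good product that is never abandoned. The rate is the same for the monopolist and the planner. It is of order at most $\log t$, and of order $\log\log t$ on a finite scale of inconclusive ratings. Expected sales of a bad product to the first $T$ buyers are of order at least $\log T$, with equality if and only if bad news can be conclusive. In the original exponential bandit with period length $\D\to0$, the zero-bonus cutoff separates a bounded delay in dropping a bad product from a delay doubly exponential in $1/\D$.
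\end{abstract}

\section{Introduction}

Online marketplaces rely on reviews to weed out poor products, yet most buyers do not write one. A platform can buy the missing reviews with a bonus. Its willingness to do so is weakest for a product that already looks good, since one more review is unlikely to change what it sells. A poor product with a lucky start may therefore stay on the market for a long time.

\citet{ZCW}, henceforth ZCW, study this problem in an exponential bandit with conclusive good news, in the limit of short periods. Their monopolist pays nothing above a cutoff belief, a strategy they call Non Bonus. They also conclude that he reveals information more slowly than a planner. A later version adds conclusive bad news and finds that the halt at high beliefs generally disappears \citep{ZCW26}. These findings suggest two remedies for slow learning: put a planner in charge, or change what a review can reveal.

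This paper determines how far the two remedies go. We keep the market of ZCW, fix the period length, and let a review be any informative signal of a binary quality. The designer may put any weight between zero and one on buyers' surplus. As in ZCW, he discounts the future and the density of reporting costs is positive at zero.

We first show that Non Bonus is never optimal while quality is uncertain. This requires neither conclusive nor unbounded bad news. The bonus can, however, be extremely small. If a review is worth $I$, the designer offers a bonus of order $I$, obtains the review with probability of order $I$, and gains an amount of order $I^2$. At a high belief, a review is valuable because it may lead to a lower belief at which further reviews are valuable. The value is squared at each link of this chain. Optimizing over chains gives the decay rate of the bonus for every review technology.

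We then derive the speed of learning. Here we assume that the prior favors the risky product and that a review's log-likelihood ratio has finite mean in the good state. For a good product that is never abandoned, the public log-odds at date $t$ are asymptotic to $\Lambda(\log t)$, where $\Lambda$ is an explicit function of the distribution of bad reviews. The discount factor, the cost distribution and the welfare weight do not enter. Thus the first remedy has no first-order effect on the long-run speed. The second has a sharp limit. Expected sales of a bad product to the first $T$ buyers are always of order at least $\log T$, and this order is attained exactly when bad news can be conclusive.

Ordinary rating scales fall far short of that limit. Suppose a thumbs-down has probability $1/3$ for a good product and $2/3$ for a bad one. A surviving good product then has asymptotically $3\log_2\log t$ reviews at date $t$. A bad product is dropped with probability one, but its expected sales are of order $T/\log T$. Both statements hold for the planner as well as the monopolist.

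Finally, we return to the exponential bandit and let the period length $\D$ shrink. The Non Bonus cutoff of ZCW reappears as a threshold for delay. Below it, the expected time for which a bad product is promoted stays bounded. Above it, that time is finite for each $\D$ but doubly exponential in $1/\D$, with a constant that we identify.

\section{Literature Review}

The closest work is ZCW, from whom we take the market, the pricing rule and the continuous-time cutoffs. The idea of paying for evaluations goes back to \citet{ARZ}, and the exponential bandit is due to \citet{KRC}. The abstract of \citet{ZCW26} reports that, in an exponential bandit with both kinds of conclusive news, the halt at high beliefs is special to the case without bad news. We show that with periods of positive length the halt is absent in that case too. What conclusive bad news changes is the rate. \citet{MS} study a related continuous-time problem with a convex cost of the intensity of experimentation.

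Whether social learning is complete when information is costly has been studied by \citet{BV}, \citet{MFP} and \citet{Ali}. That literature identifies the importance of arbitrarily cheap information. Its agents acquire information for their own decision, so they will not pay for a signal that cannot change that decision. Our designer pays for such a signal because later signals may add to it. For this reason the distinction between bounded and unbounded signals \citep{SS} affects only the speed of learning here.

On speed, \citet{Vives} shows that learning from others can be slow, \citet{RV} characterize when the expected number of wrong choices in the herding model is finite, and \citet{AMMO} obtain exponential learning from unpaid reviews. Our Proposition \ref{prop:speed} is a counterpart of the result of \citet{HMT}, who derive the growth of public log-odds in the herding model from the tail of the signal distribution. Their rate solves a differential equation based on one agent's choice. Ours comes from a forward-looking problem and involves chains of signals.

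Two ideas in Section \ref{sec:NB} come from numerical analysis. Convergence of the value functions follows the monotone-scheme argument of \citet{BS}. An implicit discretization can turn convergence in finite time into superlinear convergence, as is familiar from the proximal point method \citep[see][]{Luque}.

\section{Model Set Up}

A designer sells a safe and a risky product to one short-lived buyer in each period $t=0,1,\dots$. His discount factor is $\delta\in(0,1)$, and we write $\rho=\delta/(1-\delta)$. The safe product yields utility $s$. The risky product yields expected utility $g$ in state $G$ and $0$ in state $B$, where $g>s>0$. Nobody knows the state, and $\alpha$ denotes the public belief that it is $G$.

Before purchasing, each buyer learns her cost $c\in[0,\bar c]$ of reviewing the risky product. Costs are independent draws from $H$ and are independent of the state and of the content of reviews. We set $H=1$ above $\bar c$.

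\begin{assumption}\label{ass:H}
$H$ has a continuous density $h$ on $[0,\bar c]$, and $h(0)>0$.
\end{assumption}

\textbf{Reviews.} Reviews are public and, given the state, independent and identically distributed. They are the only public information about the state. Let $X\in[-\infty,\infty]$ be the log-likelihood ratio of a review in favor of $G$. We write $\PP_G,\PP_B$ and $\E_G,\E_B$ for probabilities and expectations given the state.

\begin{assumption}\label{ass:X}
Reviews are informative. Equivalently, $\PP_B(X<0)>0$.
\end{assumption}

Both assumptions are maintained throughout. The Kullback--Leibler divergence $\mu=\E_GX$ lies in $(0,\infty]$. Some results require $\mu<\infty$, which excludes conclusive good news. We use three examples.
\begin{itemize}
\item A \emph{finite scale} has finitely many ratings, each possible in both states. We write $a=-\min X>0$ and $R=e^a$. The worst rating is $R$ times as likely in state $B$ as in state $G$.
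\item Reviews are \emph{Gaussian} if $X$ is normal with variance $\sigma^2$ and mean $\sigma^2/2$ in state $G$, and mean $-\sigma^2/2$ in state $B$.
\item There is \emph{conclusive bad news} if $\PP_B(X=-\infty)>0$.
\end{itemize}

\textbf{Buyer's Surplus.} As in ZCW, the products are priced at their expected utilities $\alpha g$ and $s$, and the designer posts a bonus $b\in[0,\bar c]$ that does not depend on what the review says. A buyer with $c\le b$ buys the risky product, reviews it, and keeps $b-c$. Any other buyer is indifferent and takes the product that the designer promotes.

\textbf{Designer's Policy.} The designer maximizes discounted profit plus $\omega\in[0,1]$ times discounted buyers' surplus. Promotion does not affect information, so he promotes the risky product when $\alpha\ge s/g$ and the safe product otherwise. His stage payoff is
\begin{equation}\label{eq:stage}
\max\{\alpha g,s\}-H(b)\bigl[(s-\alpha g)^++b\bigr]+\omega\int_0^bH(c)\,dc .
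\end{equation}
The monopolist has $\omega=0$ and the planner has $\omega=1$. The planner attains the first best, since he would use a cutoff in $c$ even if he observed it.

\textbf{Notation.} We measure beliefs by the log-odds
\[
L=\log\frac{\alpha(g-s)}{(1-\alpha)s},
\]
so the risky product is promoted when $L\ge0$. Let $p(L)=1-\alpha$ and $\kappa(L)=s(1-e^L)^+$. Then $(s-\alpha g)^+=p\kappa$. At the start of period $t$, the log-odds are $L_t$ and the number of past reviews is $N_t$. The prior is interior. The letter $C$ denotes a positive constant that may depend on the primitives and change from line to line. We write $f_1\asymp f_2$ if $C^{-1}f_2\le f_1\le Cf_2$.

\section{Model Analysis}

Proposition \ref{prop:bonus} gives the decay rate of the optimal bonus. Proposition \ref{prop:speed} converts it into the speed of learning, and Proposition \ref{prop:sales} into sharp bounds on the sales of a bad product. Omitted proofs are in the appendix.

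\subsection{Designer's Value Function}

The gain from offering the best bonus for a review with net value $I$ is
\begin{equation}\label{eq:phi}
\phi(I)=\max_{b\in[0,\bar c]}\Bigl\{H(b)(I-b)+\omega\int_0^bH(c)\,dc\Bigr\}.
\end{equation}
Let $v(\alpha)$ be $1-\delta$ times the designer's value, and let $\alpha'$ be the belief after one review. By \eqref{eq:stage}, the Bellman equation is
\[
v(\alpha)=\max\{\alpha g,s\}+\phi(I),\qquad I=\rho\,[\E v(\alpha')-v(\alpha)]-(s-\alpha g)^+ .
\]
Write $v(\alpha)=\alpha g+p(L)w(L)$, with $w(-\infty)=s$. Thus $pw$ is the value of the option to switch to the safe product. Bayes' rule and $v(1)=g$ give $\E v(\alpha')=\alpha g+p(L)\E_Bw(L+X)$. The Bellman equation becomes
\begin{equation}\label{eq:bellman}
p\,(w-\kappa)=\phi(I),\qquad I=p\,\bigl[\rho\,(\E_Bw(L+X)-w(L))-\kappa\bigr].
\end{equation}
Fix any optimal Markov policy $b(L)$, that is, any measurable selection of maximizers in \eqref{eq:phi}. Let $q(L)=H(b(L))$ be the probability of a review. Assumption \ref{ass:H} gives $q\asymp b$.

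\begin{lemma}\label{lem:value}
The function $w$ is nonincreasing and $\kappa\le w\le s$. If $L\le\log(1-\delta)$, then $q(L)=0$. On $L\ge0$,
\begin{equation}\label{eq:key}
q(L)\asymp e^{-L}\,\E_Bw(L+X)\qquad\text{and}\qquad w(L)\asymp e^{L}q(L)^2 .
\end{equation}
In particular, $q(L)\le Ce^{-L}$ on $L\ge0$.
\end{lemma}

\subsection{The Optimal Bonus}

By \eqref{eq:key}, the chance of a review that lowers the log-odds by $y\le L$ or more makes $q(L)$ at least of order $e^{-y}\,\PP_B(X\le-y)\,q(L-y)^2$. Repeating this step doubles the exponent each time, which motivates the following definition.

\begin{definition}\label{def:rate}
For $y\ge0$, let $J(y)=y-\log\PP_B(X\le-y)\in[y,\infty]$. A \emph{chain} of length $L$ is a list $y_0,\dots,y_{n-1}\ge0$, with $n\ge1$, that sums to $L$. Its \emph{cost} is $\sum_{k<n}2^kJ(y_k)$. Let $\Psi(L)$ be the infimum of the costs of chains of length $L$, and let
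\[
\Lambda(u)=\sup\{L\ge0:\Psi(L)\le u\},\qquad u\ge\Psi(0).
\]
\end{definition}

These functions depend only on the review technology. By Assumption \ref{ass:X}, we can fix $\zeta>0$ with $J(\zeta)<\infty$. Then $L\le\Psi(L)\le2^{\lceil L/\zeta\rceil}J(\zeta)$, so for large $u$,
\begin{equation}\label{eq:range}
C^{-1}\log u\le\Lambda(u)\le u .
\end{equation}

\begin{proposition}\label{prop:bonus}
For every review technology and every $\omega\in[0,1]$:
\begin{enumerate}
\item There is $K$ such that $-\log q(L)\le\Psi(L+K)$ for all $L\ge0$. Hence the optimal bonus is positive at every belief in $[s/g,1)$.
\item For each $\varepsilon\in(0,1)$, we have $-\log q(L)\ge\Psi((1-\varepsilon)L)$ for all large $L$.
\item On a finite scale, $-\log q(L)\asymp2^{L/a}$ for large $L$.
\end{enumerate}
\end{proposition}

In part 3, $L/a$ is roughly the number of consecutive worst ratings needed to change the promoted product. The bonus is doubly exponentially small in this number.

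\subsection{The Speed of Learning}

Let $\mathcal S$ be the event that infinitely many reviews are written. As in any bandit problem, a good product may be abandoned after bad luck, so $\mathcal S$ need not occur in state $G$.

\begin{proposition}\label{prop:speed}
Let $L_0\ge0$ and $\omega\in[0,1]$.
\begin{enumerate}
\item In state $B$, the expected number of reviews is finite, and almost surely only the safe product is sold from some date on.
\item Suppose $\mu<\infty$. Then $\PP_G(\mathcal S)>0$, and $\PP_G$-almost surely on $\mathcal S$,
\[
\lim_{t\to\infty}\frac{L_t}{\Lambda(\log t)}=1,\qquad\lim_{t\to\infty}\frac{N_t}{\Lambda(\log t)}=\frac1\mu .
\]
\end{enumerate}
\end{proposition}

No regularity of the tail of $X$ is required. The limits do not involve $\omega$, $\delta$, $H$, $g$ or $s$, because these parameters affect only the constants in \eqref{eq:key}. The monopoly distortion is one such constant.

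\subsection{Welfare Analysis}

Although a bad product is eventually dropped, it may first be sold many times. Let $M_T$ be the expected number of the first $T$ buyers who purchase the risky product in state $B$. Each such purchase loses surplus $s$.

\begin{proposition}\label{prop:sales}
Let $L_0\ge0$, $\mu<\infty$ and $\omega\in[0,1]$. As $T\to\infty$:
\begin{enumerate}
\item $M_T=T\exp\{-(1+o(1))\,\Lambda(\log T)\}$.
\item With conclusive bad news, $M_T\asymp\log T$. Without it, $M_T/\log T\to\infty$.
\item On a finite scale, $M_T\asymp T/(\log T)^{\log_2R}$.
\end{enumerate}
\end{proposition}

Part 2 is the limit on both remedies. No welfare weight and no technology with $\mu<\infty$ makes the expected sales of a bad product finite, or even $o(\log T)$. Part 3 says that on a finite scale only the likelihood ratio of the worst rating affects the order of growth. Splitting the other ratings more finely has no effect on that order unless it raises $R$.

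\subsection{Comparative Statics}

\begin{fact}\label{fact:examples}
As $u\to\infty$, we have $\Lambda(u)=a\log_2u+O(1)$ on a finite scale, $\Lambda(u)\sim2\sigma\sqrt u$ for Gaussian reviews, and $\Lambda(u)=u-O(1)$ with conclusive bad news.
\end{fact}

\begin{proof}
On a finite scale, $\Psi(L)\le2^{\lceil L/a\rceil}J(a)$. Parts 1 and 3 of Proposition \ref{prop:bonus} give $\Psi(L)\ge C^{-1}2^{L/a}$ for large $L$. With conclusive bad news, $L\le\Psi(L)\le J(L)\le L+C$.

For Gaussian reviews, $J(y)\sim y^2/(2\sigma^2)$. Moreover $J(y)\ge y^2/(2\sigma^2)$ for all $y$, by the Gaussian tail bound if $y\ge\sigma^2/2$ and by $J(y)\ge y$ otherwise. The Cauchy--Schwarz inequality gives $L^2\le2\sum_k2^ky_k^2$ for any chain of length $L$, so $\Psi(L)\ge L^2/(4\sigma^2)$. The $n$-step chain $y_k=2^{-k}L/(2-2^{1-n})$ has $\sum_k2^ky_k^2=L^2/(2-2^{1-n})$. Letting $L\to\infty$ and then $n\to\infty$ gives $\Psi(L)\sim L^2/(4\sigma^2)$.
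\end{proof}

Table \ref{tab:rates} collects the resulting rates. For comparison, Theorem 4 of \citet{HMT} shows that in the herding model with Gaussian private signals, the public log-odds are asymptotic to $\sigma\sqrt{2\log t}$ in our notation. A planner who can buy the signals themselves improves on that rate only by the factor $\sqrt2$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Technology & Reviews $N_t$ in state $G$, on $\mathcal S$ & Sales $M_T$ in state $B$\\\hline
Finite scale & $\sim(a/\mu)\log_2\log t$ & $\asymp T/(\log T)^{\log_2R}$\\\hline
Gaussian & $\sim(4/\sigma)\sqrt{\log t}$ & $Te^{-(2\sigma+o(1))\sqrt{\log T}}$\\\hline
Conclusive bad news & $\sim(\log t)/\mu$ & $\asymp\log T$\\\hline
\end{tabular}
\caption{Rates for the monopolist and the planner when $L_0\ge0$ and $\mu<\infty$}
\label{tab:rates}
\end{table}

\section{Non Bonus with Short Periods}\label{sec:NB}

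We now take the technology of ZCW. Periods have length $\D$, and $\delta=e^{-r\D}$. A review reports a lump sum with probability $1-e^{-\lambda\D}$ in state $G$ and never in state $B$. Thus $X=-\lambda\D$ surely in state $B$, and $\mu=\infty$. Dividing the period payoffs of ZCW by $(1-e^{-r\D})/r$ gives \eqref{eq:stage}, with $g$ replaced by
\[
g_\D=g\,\frac{r\,(1-e^{-(r+\lambda)\D})}{(r+\lambda)(1-e^{-r\D})}\longrightarrow g .
\]
We take $\D$ small enough that $g_\D>s$. A subscript $\D$ marks the objects of this model.

\subsection{The Continuous-Time Cutoff}

In our coordinates, the continuous-time Bellman equation is
\begin{equation}\label{eq:ct}
p\,(\bar w-\kappa)=\phi\bigl(p\,[-(\lambda/r)\bar w'-\kappa]\bigr).
\end{equation}
For $\omega=0$ this is the equation of ZCW for the seller's value $\Pi$, under the substitution $r\Pi=\alpha g+p\bar w$. Let $\phi^{-1}$ be the inverse of $\phi$ on $[0,\infty)$, and put
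\[
\Gamma(L,d)=\frac{\phi^{-1}(p(L)\,d^+)}{p(L)},\qquad\underline L=\log\frac r{r+\lambda}.
\]
The point $\underline L$ is their lower cutoff $\alpha=rs/(\lambda(g-s)+rg)$. Their solution is
\begin{equation}\label{eq:ode}
\bar w=\kappa\ \text{ on }(-\infty,\underline L],\qquad\bar w'=-\frac r\lambda\bigl[\kappa+\Gamma(L,\bar w-\kappa)\bigr]\ \text{ on }[\underline L,\infty).
\end{equation}
The next lemma restates the properties of their cutoffs that we use. We prove it for completeness.

\begin{lemma}\label{lem:ct}
Equation \eqref{eq:ode} has a unique solution, which is continuously differentiable and satisfies \eqref{eq:ct}. There is $\LNB\in(0,\infty)$ such that $\bar w>\kappa$ on $(\underline L,\LNB)$ and $\bar w=0$ on $[\LNB,\infty)$. The cutoff $\LNB$ is strictly higher for the planner than for the monopolist.
\end{lemma}

\subsection{The Delay on Either Side of the Cutoff}

In continuous time, a bad product whose prior lies above $\LNB$ is promoted forever. By Proposition \ref{prop:bonus}, this does not happen for any $\D>0$. Let $D_\D$ be the expected calendar time for which the risky product is promoted in state $B$.

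\begin{proposition}\label{prop:delay}
Fix $\omega\in[0,1]$ and a prior $\alpha_0\in(s/g,1)$, and let $L_0$ be its log-odds computed with $g$. Then $D_\D<\infty$, and as $\D\to0$:
\begin{enumerate}
\item If $L_0<\LNB$, then $D_\D$ stays bounded.
\item If $L_0>\LNB$, then
\[
\D\,\log\log D_\D\longrightarrow\frac{\log2}{\lambda}\,\bigl(L_0-\LNB\bigr).
\]
\end{enumerate}
\end{proposition}

Roughly, each unsuccessful review needed to bring the belief down to $\LNB$ squares the delay. The result also shows where the monopoly distortion is large. For priors strictly between the two cutoffs of Lemma \ref{lem:ct}, the planner's delay is bounded while the monopolist's is doubly exponential in $1/\D$.

\section{Conclusion}

With periods of positive length and a positive density of costs at zero, a designer keeps paying for reviews of any uncertain product that he promotes. He pays so little, however, that when $\mu<\infty$ reviews accumulate at a rate between $\log\log t$ and $\log t$. The position within this range depends on how strong a bad review can be, and it is the same for a monopolist and a planner.

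These are asymptotic results about optimal policies at a fixed discount factor. Faster learning is feasible. A positive floor on the bonus for a promoted product would bound $q$ away from zero on $L\ge0$, and a bad product would then be promoted for a finite expected time. The results show that a discounting planner would not choose such a floor.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:value} (Value Function)}

The objective in \eqref{eq:phi} equals
\[
(1-\omega)H(b)(I-b)+\omega\int_0^b(I-c)\,dH(c).
\]
If $I\le0$, then $\phi(I)=0$ and the only maximizer is $b=0$. Let $I>0$. Any $b$ with $H(b)>H(I)$ is strictly worse than $b=I$, so a maximizer has $q=H(b)\le H(I)$. The objective is at most $H(b)I$, and the bonus $\min\{I/2,\bar c\}$ earns at least $H(I/2)I/2$. Hence
\[
\tfrac12I\,H(I/2)\le\phi(I)\le Iq\le I\,H(I).
\]
By Assumption \ref{ass:H}, $\phi(I)\le\min\{I,CI^2\}$ for $I\ge0$, and on any bounded interval $[0,\bar I]$,
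\begin{equation}\label{eq:static}
q\asymp I,\qquad\phi(I)\asymp I^2,
\end{equation}
with constants that depend only on $H$ and $\bar I$. Since $\phi$ is convex, it is a continuous increasing bijection of $[0,\infty)$.

Consider any plan that sets the bonus and the promoted product as functions of the public history. Its normalized payoff is $\alpha v_G+(1-\alpha)v_B$, where a risky sale is credited with $g$ in state $G$ and $0$ in state $B$. The numbers $v_G\le g$ and $v_B\le s$ do not depend on $\alpha$. Therefore
\[
w=\sup_{\text{plans}}\Bigl\{v_B-(g-v_G)\frac{\alpha}{1-\alpha}\Bigr\}
\]
is nonincreasing and at most $s$. Equation \eqref{eq:bellman} gives $w\ge\kappa$.

For $L\le0$, these bounds give $\E_Bw(L+X)-w(L)\le se^L$, so $I\le ps[(1+\rho)e^L-1]$. This is nonpositive for $L\le\log(1-\delta)$, and then $q=0$.

For $L\ge0$ we have $\kappa=0$, and \eqref{eq:bellman} gives $I+\rho\phi(I)=\rho p\,\E_Bw(L+X)$. Hence $I\ge0$. Since $0\le\phi(I)\le I$,
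\[
\delta p\,\E_Bw(L+X)\le I\le\rho p\,\E_Bw(L+X)\le\rho s .
\]
Now \eqref{eq:key} follows from \eqref{eq:static}, $pw=\phi(I)$ and $p(L)\asymp e^{-L}$. \qed

\subsection{Proof of Proposition \ref{prop:bonus} (Optimal Bonus)}

Write $F=-\log q\ge0$.

\textbf{Trimming a chain.} For $y,z\ge0$ we have $J(y)\ge y$ and $J(y+z)\ge J(y)+z$. Take a chain of length $L+z$. Let $n\ge1$ be the least number of initial steps whose sum is at least $L$. Delete the later steps and shorten step $n-1$ so that the total is $L$. All the length removed had weight at least $2^{n-1}$. The result is an $n$-step chain of length $L$ with
\begin{equation}\label{eq:trim}
\text{new cost}+2^{n-1}z\le\text{old cost}.
\end{equation}
In particular,
\begin{equation}\label{eq:slope}
\Psi(L+z)\ge\Psi(L)+z .
\end{equation}

\textbf{Part 1.} By \eqref{eq:key} and Assumption \ref{ass:X}, $q(0)\ge C^{-1}\E_B\kappa(X)>0$. Thus $F(0)<\infty$ and $w(0)>0$. For $0\le y\le L$, monotonicity of $w$ gives
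\[
\E_Bw(L+X)\ge\PP_B(X\le-y)\,w(L-y).
\]
By \eqref{eq:key}, there is $C_0\ge0$ such that
\[
F(L)+C_0\le J(y)+2\,[F(L-y)+C_0].
\]
Iterating along an $n$-step chain of length $L$ bounds $F(L)$ by the cost of the chain plus $2^n(F(0)+C_0)$. Put $K=2(F(0)+C_0)$. By \eqref{eq:trim} with $z=K$, $F(L)$ is at most the cost of any chain of length $L+K$.

\textbf{Part 2.} Fix $\gamma\in(1-\varepsilon,1)$. We first show that there is $C_1\ge0$ such that, for every $L\ge\zeta$,
\begin{equation}\label{eq:onestep}
F(L)\ge J(\gamma y)+2F(L-y)-C_1\quad\text{for some }y\in[\zeta,L].
\end{equation}
Let $z_j=\min\{\zeta\gamma^{-j},L\}$ for $j=0,\dots,m$, where $m$ is the first index with $z_m=L$. Let $j(X)$ be the least $j$ with $-X\le z_j$, and let $j(X)=m$ if there is none. Then
\[
w(L+X)\le C\,w(L-z_{j(X)}).
\]
This follows from monotonicity when $-X\le L$, and from $w\le s$ and $w(0)>0$ otherwise. Also,
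\[
\PP_B(j(X)=j)\le C\,\PP_B(X\le-\gamma z_j).
\]
Indeed, for $j\ge1$ the event on the left implies $-X>z_{j-1}\ge\gamma z_j$. For $j=0$ the probability on the right is a positive constant. Substituting into \eqref{eq:key},
\begin{align*}
q(L)&\le C\sum_{j=0}^me^{-z_j}\,\PP_B(X\le-\gamma z_j)\,q(L-z_j)^2\\
&=C\sum_{j=0}^me^{-(1-\gamma)z_j}\exp\{-J(\gamma z_j)-2F(L-z_j)\}.
\end{align*}
The sum $\sum_je^{-(1-\gamma)z_j}$ is bounded uniformly in $L$. Choosing the $j$ with the largest last factor proves \eqref{eq:onestep}.

Put $f=F-C_1$, so that \eqref{eq:onestep} reads $f(L)\ge J(\gamma y)+2f(L-y)$. By Lemma \ref{lem:value}, there is $C_2\ge0$ with $f(L)\ge L-C_2$ on $L\ge0$. Let $K'=\max\{\zeta,2C_2/\gamma\}$. Start from $L\ge K'$ and apply \eqref{eq:onestep} repeatedly, until the remainder $L'=L-y_0-\dots-y_{n-1}$ first lies in $[0,K')$. This takes finitely many steps, and
\[
f(L)\ge\sum_{k<n}2^kJ(\gamma y_k)+2^n(L'-C_2).
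\]
Since $L'+y_{n-1}\ge K'$, we may shorten $y_{n-1}$ by $K'-L'$. This lowers the sum by at least
\[
2^{n-1}\gamma(K'-L')\ge2^n(C_2-L').
\]
After the shortening, the numbers $\gamma y_k$ form a chain of length $\gamma(L-K')$. Hence $F(L)\ge f(L)\ge\Psi(\gamma(L-K'))$. By \eqref{eq:slope}, this is at least $\Psi((1-\varepsilon)L)$ for large $L$.

\textbf{Part 3.} Part 1 and $\Psi(L)\le2^{\lceil L/a\rceil}J(a)$ give the upper bound. For $L\ge a$ we have $w(L+X)\le w(L-a)$. So \eqref{eq:key} gives a constant $C_3\ge0$ with
\[
F(L)-C_3\ge2\,[F(L-a)-C_3].
\]
Since $F(L)\to\infty$, we have $F-C_3\ge1$ on some half-line. Iterating back to the start of that half-line gives $F(L)\ge C^{-1}2^{L/a}$ for large $L$. \qed

\subsection{Proof of Proposition \ref{prop:speed} (Speed of Learning)}

Let $S_n=L_0+X_1+\dots+X_n$, where the $X_i$ are independent copies of $X$ given the state. Given $(S_n)$, let the waiting times $\tau_n\ge1$ be independent and geometric with parameters $q(S_n)$. We set $\tau_n=\infty$ if $q(S_n)=0$. Put $t_n=\tau_0+\dots+\tau_{n-1}$. A period without a review carries no information, so we may represent the market by
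\[
N_t=n\quad\text{and}\quad L_t=S_n\qquad\text{for }t_n\le t<t_{n+1}.
\]

\textbf{Part 1.} By Lemma \ref{lem:value}, the number of reviews is at most the number of $n$ with $S_n>\log(1-\delta)$. Informativeness implies $\E_Be^{X/2}<1$. Markov's inequality gives
\[
\PP_B\bigl(S_n>\log(1-\delta)\bigr)\le C\,(\E_Be^{X/2})^n,
\]
which is summable. A belief with $q>0$ almost surely produces another review. Hence the final belief has $q=0$, and so $L<0$ by Proposition \ref{prop:bonus}. Only the safe product is sold there.

\textbf{Part 2.} In state $G$, $S_n/n\to\mu$ almost surely. A random walk with positive drift stays weakly above its starting point forever with positive probability. Since $q>0$ on $L\ge0$, this gives $\PP_G(\mathcal S)>0$.

Up to a null set, $\mathcal S$ is the event that $q(S_n)>0$ for all $n$. Condition on such a path of the walk. The union bound and Markov's inequality give, respectively,
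\[
\PP\bigl(\tau_nq(S_n)\le n^{-2}\bigr)\le n^{-2},\qquad\PP\bigl(\tau_nq(S_n)\ge n^2\bigr)\le n^{-2}.
\]
By the Borel--Cantelli lemma, $|\log\tau_n-F(S_n)|\le2\log n$ for all large $n$.

Fix $\varepsilon\in(0,1)$. By Proposition \ref{prop:bonus}, $F(S_n)$ eventually lies between $\Psi((1-\varepsilon/2)\mu n)$ and $\Psi((1+\varepsilon/2)\mu n)$. Using \eqref{eq:slope} to absorb the term $2\log n$, we obtain, for all large $n$,
\[
\Psi((1-\varepsilon)\mu n)\le\log\tau_n\le\Psi((1+\varepsilon)\mu n)-\varepsilon\mu n/3 .
\]
The function $\Psi$ increases to infinity and $\sum_ne^{-\varepsilon\mu n/3}<\infty$. Hence $\log t_{n+1}\le\Psi((1+\varepsilon)\mu n)$ for large $n$. Also $t_n\ge\tau_{n-1}$. So for large $t$ and $n=N_t$,
\[
\Psi((1-\varepsilon)\mu(n-1))\le\log t<\Psi((1+\varepsilon)\mu n).
\]
It follows that $(1-\varepsilon)\mu(N_t-1)\le\Lambda(\log t)\le(1+\varepsilon)\mu N_t$. Let $\varepsilon\to0$ and use $L_t/N_t\to\mu$. \qed

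\subsection{Proof of Proposition \ref{prop:sales} (Welfare Analysis)}

Write $\ell=\Lambda(\log T)$. At beliefs with $L<0$, only reviewers buy the risky product. By Proposition \ref{prop:speed}, their expected number in state $B$ is finite. Hence $M_T'\le M_T\le M_T'+C$, where
\begin{equation}\label{eq:measure}
M_T'=\sum_{t<T}\PP_B(L_t\ge0)=e^{L_0}\sum_{t<T}\E_G\bigl[e^{-L_t};\,L_t\ge0\bigr].
\end{equation}
The second equality holds because the likelihood ratio of the public history is $e^{L_t-L_0}$.

Given the walk, the expected time spent at its $n$th position before date $T$ is at most $\min\{T,1/q(S_n)\}$. The same change of measure, applied to $S_n$, yields
\[
M_T'\le e^{L_0}\sum_{n\ge0}\E_G\bigl[e^{-S_n}\min\{T,1/q(S_n)\};\,S_n\ge0\bigr].
\]
The walk is transient in state $G$. By the strong Markov property, its expected number of visits to $[j,j+1]$ is bounded uniformly in $j$. Proposition \ref{prop:bonus} then gives
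\begin{equation}\label{eq:upper}
M_T'\le C\sum_{j\ge0}e^{-j}\min\bigl\{T,e^{\Psi(j+1+K)}\bigr\}.
\end{equation}

\textbf{Part 1.} We have $\Psi(\ell-1)\le\log T$. For $j\le\ell-K-2$, inequality \eqref{eq:slope} gives
\[
\Psi(j+1+K)\le\log T-\ell+j+K+2 .
\]
Each such term of \eqref{eq:upper} is at most $CTe^{-\ell}$, and so is the sum of all remaining terms. Since $Te^{-\ell}\ge1$ by \eqref{eq:range},
\begin{equation}\label{eq:upper2}
M_T\le C(1+\ell)\,Te^{-\ell}.
\end{equation}
Conversely, fix $\varepsilon>0$. By Proposition \ref{prop:speed}, for all large $t$,
\[
\PP_G\bigl(0\le L_t\le(1+\varepsilon)\Lambda(\log t)\bigr)\ge\PP_G(\mathcal S)/2 .
\]
Summing over $T/2\le t<T$ in \eqref{eq:measure} gives $M_T\ge C^{-1}Te^{-(1+\varepsilon)\ell}$. Since $\ell\to\infty$, part 1 follows.

\textbf{Part 2.} Call $A>0$ admissible if $e^{-L}\ge Aq(L)$ for all $L$ at or above some $L_A\ge0$. By Lemma \ref{lem:value}, some $A$ is admissible. By \eqref{eq:key}, $w(L)\le Ce^{-L}$ on $L\ge0$. Without conclusive bad news, dominated convergence therefore gives $\E_Bw(L+X)\to0$ as $L\to\infty$. In that case every $A$ is admissible.

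For admissible $A$, equation \eqref{eq:measure} gives
\[
M_T\ge A\,\E_G\sum_{t<T}q(L_t)\mathbf 1\{L_t\ge L_A\}.
\]
The expectation is the expected number of reviews written before date $T$ at log-odds of at least $L_A$. On $\mathcal S$, that number is asymptotic to $\ell/\mu$. By Fatou's lemma, for large $T$,
\[
M_T\ge\frac{A\,\PP_G(\mathcal S)}{2\mu}\,\ell .
\]
We use this bound when $\ell\ge\frac14\log T$. When $\ell<\frac14\log T$ and $T$ is large, part 1 gives $M_T\ge Te^{-2\ell}\ge\sqrt T$. Hence
\[
\liminf_{T\to\infty}\frac{M_T}{\log T}\ge\frac{A\,\PP_G(\mathcal S)}{8\mu},
\]
which proves both lower bounds. With conclusive bad news, $\ell=\log T-O(1)$ by Fact \ref{fact:examples}, and \eqref{eq:upper2} gives $M_T\le C\log T$.

\textbf{Part 3.} Put $\ell^*=a\log_2\log T$, so that $e^{-\ell^*}=(\log T)^{-\log_2R}$. Since $\Psi(L)\le C2^{L/a}$, there is $C_4$ such that $\Psi(j+1+K)\le\frac12\log T$ for $j\le\ell^*-C_4$. These terms contribute $O(\sqrt T)$ to \eqref{eq:upper}, and the others contribute $O(Te^{-\ell^*})$. This proves the upper bound.

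By part 3 of Proposition \ref{prop:bonus}, there is $C_5$ such that, for large $T$, $q(L)\le1/(2T)$ whenever $L\ge\ell^*+C_5$. Let $\nu$ be the first $n$ with $S_n\ge\ell^*+C_5$. Given the walk, $\tau_\nu>T$ with probability at least $1/2$. So the event
\[
\{S_n\ge0\text{ for all }n\}\cap\{\tau_\nu>T\}
\]
has $\PP_G$-probability bounded away from zero. On this event, $0\le L_t\le\ell^*+C_5+\max X$ for all $t<T$. Equation \eqref{eq:measure} gives $M_T\ge C^{-1}Te^{-\ell^*}$. \qed

\subsection{Proof of Lemma \ref{lem:ct} (Continuous-Time Cutoff)}

The right side of the differential equation in \eqref{eq:ode} is continuous and nonincreasing in $\bar w$. It has at most linear growth in $\bar w$ on bounded intervals of $L$. Hence a forward solution exists and is unique. It is continuously differentiable at $\underline L$, because $\kappa'(\underline L)=-(r/\lambda)\kappa(\underline L)$. Below $\underline L$ we have $-(\lambda/r)\kappa'-\kappa\le0$, so \eqref{eq:ct} holds there.

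On $(\underline L,0]$, the difference $d=\bar w-\kappa$ satisfies
\[
d'=se^L-\frac r\lambda s(1-e^L)-\frac r\lambda\Gamma(L,d),
\]
with the left derivative at $0$. This is positive whenever $d\le0$. Since $d(\underline L)=0$, it follows that $d>0$ on $(\underline L,0]$.

On $L\ge0$, the bound $\phi(I)\le CI^2$ gives $\bar w'\le-C^{-1}\sqrt{\bar w}$ while $\bar w>0$. So $\bar w$ reaches zero at a finite $\LNB>0$ and stays there. As $\bar w\ge\kappa$, equation \eqref{eq:ode} implies \eqref{eq:ct} above $\underline L$.

Use superscripts $0$ and $1$ for the monopolist and the planner. Since $\phi^1\ge\phi^0$, we have $\Gamma^1\le\Gamma^0$. Thus $\bar w^1-\bar w^0$ is nondecreasing wherever it is negative, which implies $\bar w^1\ge\bar w^0$. Suppose the two cutoffs were equal. As $I\downarrow0$, we have $\phi^0(I)\sim h(0)I^2/4$ and $\phi^1(I)\sim h(0)I^2/2$. By \eqref{eq:ode}, the slopes of $\sqrt{\bar w^1}$ and $\sqrt{\bar w^0}$ would have nonzero left limits at the common cutoff, in the ratio $1/\sqrt2$. Then $\bar w^1/\bar w^0\to1/2$, a contradiction. \qed

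\subsection{Proof of Proposition \ref{prop:delay} (Delay)}

Put $\eta=\lambda\D$ and fix $\bar L>\max\{L_0,\LNB\}$. Constants in this proof do not depend on $\D$. Note that $1/\rho=r\D+O(\D^2)$, and that $p_\D\to p$ uniformly.

\textbf{Step 1: $w_\D\to\bar w$ uniformly on $(-\infty,\bar L]$.} For real $y$, let $\Phi_L(y)$ be the unique solution $z$ of
\[
p_\D\,(z-\kappa)=\phi\bigl(p_\D\,[\rho(y-z)-\kappa]\bigr).
\]
The left side is strictly increasing in $z$, and the right side is a nondecreasing function of $y-z$. Hence $\Phi_L$ is nondecreasing and $1$-Lipschitz. Equation \eqref{eq:bellman} says that $w_\D(L)=\Phi_L(w_\D(L-\eta))$.

Let $Q=-(\lambda/r)\bar w'-\kappa$. Define $Q_\D=Q$ on $L\le\underline L$, and $Q_\D=\phi^{-1}(p_\D(\bar w-\kappa))/p_\D$ on $L>\underline L$. By \eqref{eq:ode}, $Q_\D\to Q$ uniformly on $(-\infty,\bar L]$. By construction,
\[
\bar w(L)=\Phi_L\bigl(\bar w(L)+(\kappa+Q_\D)/\rho\bigr).
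\]
The derivative $\bar w'$ is bounded and uniformly continuous. So the argument of $\Phi_L$ equals
\[
\bar w(L)-\eta\bar w'(L)+o(\D)=\bar w(L-\eta)+o(\D),
\]
uniformly on $L\le\bar L$. Therefore
\[
|w_\D-\bar w|(L)\le|w_\D-\bar w|(L-\eta)+o(\D).
\]
Fix $N>|\underline L|$ and iterate $O(1/\D)$ times, until the argument is below $-N$. There both functions lie in $[\kappa,s]$, so they differ by at most $se^{-N}$. Let $\D\to0$ and then $N\to\infty$.

\textbf{Step 2: the delay in terms of $w_\D$.} Let $L_\D\to L_0$ be the log-odds of the prior computed with $g_\D$. In state $B$ each review lowers the log-odds by $\eta$, so
\[
D_\D=\D\sum_{0\le j\le L_\D/\eta}\frac1{q_\D(L_\D-j\eta)} .
\]
This is finite by Proposition \ref{prop:bonus}. On $[0,\bar L]$ we have $I_\D\ge0$ and $\phi(I_\D)=p_\D w_\D\le s$. So $I_\D$ is bounded uniformly in $\D$, and \eqref{eq:static} gives $q_\D\asymp I_\D\asymp\sqrt{w_\D}$. Since $w_\D$ is nonincreasing,
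\begin{equation}\label{eq:D}
\frac{C^{-1}\D}{\sqrt{w_\D(L_\D)}}\le D_\D\le\frac C{\sqrt{w_\D(L_\D)}} .
\end{equation}
If $L_0<\LNB$, then $w_\D(L_\D)\to\bar w(L_0)>0$. This proves part 1.

Now let $L_0>\LNB$, and fix $\varepsilon>0$ smaller than $\LNB$ and $L_0-\LNB$. Put $Y=\rho^2w_\D$. By \eqref{eq:bellman}, $Y(L-\eta)-Y(L)=\rho I_\D/p_\D$ on $[0,\bar L]$. Hence there are $0<c_1\le c_2$ such that
\begin{equation}\label{eq:Y}
c_1\sqrt{Y(L)}\le Y(L-\eta)-Y(L)\le c_2\sqrt{Y(L)}\qquad\text{on }[0,\bar L].
\end{equation}

\textbf{Step 3: a lower bound on $Y$.} Let $Z=\min\{Y,1\}/(1+c_2)^2$. We claim that $Z(L)\ge Z(L-\eta)^2$ on $[0,\bar L]$. This is clear if $Y(L)\ge1$. Otherwise \eqref{eq:Y} gives $Y(L-\eta)\le(1+c_2)\sqrt{Y(L)}$, and squaring proves the claim. By Step 1, $Y\ge1$ on $L\le\LNB-\varepsilon$ for small $\D$. Iterating the claim gives
\begin{equation}\label{eq:Ylow}
\log\frac1{Y(L_\D)}\le2\log(1+c_2)\cdot2^{\lceil(L_\D-\LNB+\varepsilon)/\eta\rceil}.
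\end{equation}

\textbf{Step 4: an upper bound on $Y$.} If $L\in[0,\bar L]$ and $Y(L)\ge c_1^2/e$, then \eqref{eq:Y} gives
\[
\sqrt{Y(L-\eta)}-\sqrt{Y(L)}\ge\frac{c_1}{1+\sqrt{1+c_1/\sqrt{Y(L)}}}\ge\frac{c_1}3 .
\]
By Step 1, $\sqrt{Y(\LNB)}=\rho\sqrt{w_\D(\LNB)}=o(1/\D)$. Moving up from $\LNB$ in steps of $\eta$, the function $Y$ therefore falls below $c_1^2/e$ within $o(1/\D)$ steps. By monotonicity, $Y\le c_1^2/e$ on $L\ge\LNB+\varepsilon$ for small $\D$.

Inequality \eqref{eq:Y} also gives $Y(L)/c_1^2\le(Y(L-\eta)/c_1^2)^2$. Iterating,
\begin{equation}\label{eq:Yup}
\log\frac{c_1^2}{Y(L_\D)}\ge2^{\lfloor(L_\D-\LNB-\varepsilon)/\eta\rfloor}.
\end{equation}

By \eqref{eq:D}, $\log D_\D=\frac12\log(1/Y(L_\D))+O(\log(1/\D))$. So \eqref{eq:Ylow} and \eqref{eq:Yup} place every limit point of $\eta\log_2\log D_\D$ within $\varepsilon$ of $L_0-\LNB$. Letting $\varepsilon\to0$ proves part 2. \qed

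\end{document}
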